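# RANDOMIZED ACCELERATION IN THE MAXIMUM NORM FOR STRONGLY CONVEX FUNCTIONS WITH A LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

A randomized first-order method is constructed which, for a function with condition number $\kappa$ in the maximum norm, halves the error bound in $O(\kappa^{0.996})$ evaluations, up to a factor logarithmic in the Lipschitz constant of the Hessian. Apart from this constant, the method uses only bounds on the traces of the Hessian and of its inverse. On the class defined by these bounds, with a polynomially bounded Lipschitz constant, it needs polynomially fewer evaluations than any deterministic method. Only evaluations of the function and its gradient are counted.

## Introduction.

This paper concerns the number of evaluations of $f$ and $f'$ needed to solve the problem
$$\min\{f(x)\mid x\in R^N\}, \tag{1}$$
when the curvature of $f$ is controlled in a norm $\|\cdot\|_p$, $2\le p\le\infty$:
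$$\mu\|h\|_p^2\le\langle f''(x)h,h\rangle\le L\|h\|_p^2,\qquad \kappa=L/\mu. \tag{2}$$
For $p=2$ the error can be halved in $O(\kappa^{1/2})$ evaluations, and this is unimprovable in high dimension /1, 2/. Nemirovskii and Nesterov /3/ obtained $O(\kappa^{p/(p+2)})$ for every finite $p$. They established the optimality of this geometric rate only in Hilbert space.

Consider the extreme case $p=\infty$. Here (2) forces $N\le\kappa$. Steepest descent halves the error in $O(\kappa)$ evaluations, the Euclidean method of /2/ in $O((N\kappa)^{1/2})$, and cutting-plane methods in about $N$. When $N$ is of order $\kappa$ all three bounds are of order $\kappa$, and we know of no better one. Without strong convexity, acceleration in the maximum norm is impossible /4/. Bounds of order $\kappa^{1/2}$ in general norms are available when the strong convexity is supplied by a function known to the method /5, 6/, which (2) does not provide.

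We show that the exponent 1 can be lowered by randomization. This contrasts with the standard classes of convex problems, on which randomization does not change the exponent /1, 7, 8/.

We work with a wider class than (2). Write $H=f''$, and let $x_*$ and $f_*$ be the minimizer and the minimum of $f$. The class $\mathcal F(\Gamma,M)$ consists of the twice differentiable functions with $H(x)\succ0$ such that, for all $x,x'$,
$$\operatorname{tr}H(x)^{-1}\le1,\quad \operatorname{tr}H(x)\le\Gamma,\quad \|H(x)-H(x')\|\le M|x-x'|,\quad f(0)-f_*\le1. \tag{3}$$
After rescaling, (2) with $p=\infty$ gives the trace bounds with $\Gamma=N\kappa\le\kappa^2$. Our results are as follows.

1) A randomized method halves the error bound on $\mathcal F(\Gamma,M)$, with probability at least $1/2$, in $O(\Gamma^{0.498}\ln(2+M))$ evaluations (Theorem 1). For functions (2) with a Lipschitz Hessian this gives the exponent $0.996$ when $p=\infty$, and an exponent below $p/(p+2)$ for all $p>998$.

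2) On $\mathcal F(\Gamma,M)$, with $M$ a fixed power of $\Gamma$ and a suitable $N$, every deterministic method needs $c\,\Gamma^{1/2}\ln^{-3/2}\Gamma$ evaluations to reach error $1/\Gamma$ (Theorem 2). This bound is proved for the class (3), not for its subclass (2).

These are statements about informational complexity in exact arithmetic. One auxiliary computation takes exponential time, and we have not optimized the exponent.

For quadratic functions, a bound on $\operatorname{tr}H$ is known to speed up Krylov methods /9, 10/. The extension to non-quadratic functions in /10/ pays a power of $M$. The difficulty is that the few directions of small curvature change from point to point, and against a deterministic method they can stay hidden until they are no longer useful. We show that a random linear perturbation of $f$ prevents this. Gaussian smoothing of a conjugate function is familiar from online learning /11/, and the stability of a Gaussian-smoothed Hessian was exploited in /12/. Other borrowed devices are credited where they occur.

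Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the corresponding operator norm, $f^*$ is the conjugate of $f$, and $U=\{|x|\le2\}$. The letters $\xi,\omega$ denote independent standard Gaussian vectors, and $c,C$ denote positive absolute constants. We put $\Lambda=\ln\Gamma$. From (3),
$$I\preceq H\preceq\Gamma I,\qquad N\le\Gamma^{1/2},\qquad |x_*|\le\sqrt2 .$$
We may assume that $\Gamma$ exceeds any fixed absolute constant, since for bounded $\Gamma$ the gradient method suffices.

## 1. Auxiliary constructions.

**1.** Let $f\in\mathcal F(\Gamma,M)$ and fix an integer $\lambda$, $1\le\lambda\le\Gamma$. Let $x(y,\xi)$ be the minimizer of
$$f(x)-\langle\xi,x\rangle+\tfrac\lambda2|x-y|^2,$$
and let $\varphi(y)$ be the expectation of the minimum value. Put
$$g(y,\xi)=\lambda\big(y-x(y,\xi)\big),\qquad A(y,\xi)=\lambda\big(H(x(y,\xi))+\lambda I\big)^{-1}.$$
Then $0\preceq A\preceq I$ and $\operatorname{tr}A\le\lambda$. The optimality condition $f'(x)+\lambda x=\lambda y+\xi$ gives
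$$\varphi'(y)=\mathsf E\,g(y,\xi),\quad \frac{\partial g}{\partial\xi}=-A,\quad \frac{\partial g}{\partial y}=\lambda(I-A),\quad A(y+s/\lambda,\xi)=A(y,\xi+s). \tag{1.1}$$
Thus $\varphi$ is convex and $\varphi'$ is $\lambda$-Lipschitz. We write
$$D(x,y)=\varphi(x)-\varphi(y)-\langle\varphi'(y),x-y\rangle\ge0 .$$

The Hessian of $f^*$ is $H^{-1}$. Hence, for any matrix $G$ with $N$ rows, the derivative of $\mathsf Ef^*(\sqrt t\,G\xi)$ with respect to $t$ is at most $\|G\|^2/2$, and
$$\mathsf Ef^*(G\xi)\le-f_*+\|G\|^2/2. \tag{1.2}$$
Since $\varphi\ge-\mathsf Ef^*(\xi)$, and since we may take $x=y$ in the definition of $\varphi$,
$$f_*-\tfrac12\le\varphi(y)\le f(y). \tag{1.3}$$

**2.** The method uses two elementary operations.

a) *Minimization of $f$ plus a known quadratic with Hessian $\lambda'I$, over $R^N$ or over $U$.* By /3, Sect. 2/, this takes $O((1+\Gamma/\lambda')^{1/2})$ evaluations, times a logarithm of the required accuracy.

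b) *Computation of $A(y,\xi)v$, once $x(y,\xi)$ has been found.* This takes $O((\Gamma/\lambda)^{1/3})$ evaluations, times a logarithm of the required accuracy.

Let us justify b), following /9/. Replacing $x(y,\xi)$ by an approximation $\tilde x$ changes $A$ by at most $M|\tilde x-x(y,\xi)|$. The resulting demand on the accuracy of a) is the only way in which $M$ enters the count. Let $H=H(\tilde x)$ and $k=\lceil(\Gamma/\lambda)^{1/3}\rceil$. At most $k$ eigenvalues $h_i$ of $H$ exceed $\Gamma/k$. Multiply the corresponding factors $1-t/(h_i+\lambda)$ by a normalized Chebyshev polynomial for $[\lambda,\lambda+\Gamma/k]$. We obtain a polynomial $q$ of degree $O(k\ln(2/\epsilon))$, with $q(0)=1$ and $|q|\le\epsilon$ on the spectrum of $H+\lambda I$.

All roots of $q$ are at least 1, so its coefficients are at most $2^{\deg q}$ in modulus. The vectors $(H+\lambda I)^jv$ can be found to any prescribed accuracy by finite differences of $f'$, at one evaluation each. It remains to minimize the residual of the system $(H+\lambda I)w=\lambda v$ over the polynomials with coefficients so bounded.

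We first treat a) and b) as exact. Their errors are accounted for in the proof of Theorem 1.

**3.** Fix $y,z\in R^N$, and write $A=A(y,\xi)$ and $b=(I-A)z$. A *sample at* $(y,z)$ is the collection of $\lambda+1$ vectors
$$b,\ A\omega_1,\dots,A\omega_\lambda$$
(a random sketch of $A$, as in /13/). For $|e|\le1$ put
$$X(e,\xi)=|Ae|^2+\frac{\langle b,e\rangle^2}{|b|^2+\Gamma^{-1}}\in[0,2].$$

**Lemma 1.** Draw $m$ independent samples at $(y,z)$. Let $e$ and $s$ be chosen afterwards, in any way, so that $|e|\le1$, $|s|\le2/\Lambda$, and $e$ is orthogonal to all vectors of the samples. Then, for a fresh $\xi$,
$$\mathsf EX(e,\xi+s)\le36\Lambda/m+2/\Gamma .$$

*Proof.* Associate with a sample the matrix
$$P=P'+P'',\qquad P'=\frac1\lambda\sum_jA\omega_j\omega_j^TA,\qquad P''=\frac{bb^T}{|b|^2+\Gamma^{-1}},$$
and let $\bar P=\mathsf EP$. Given $\xi$, we have $\mathsf EP'=A^2$ and
$$\mathsf E(P')^2=(1+\lambda^{-1})A^4+\lambda^{-1}(\operatorname{tr}A^2)A^2\preceq3A^2 .$$
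Also $(P'')^2\preceq P''$ and $P^2\preceq2(P')^2+2(P'')^2$. Hence $\mathsf EP^2\preceq6\bar P$, and
$$\mathsf E\exp(-P/6)\preceq I-\bar P/6+\mathsf EP^2/72\preceq I-\bar P/12 .$$
For a fixed symmetric $B$ and a random symmetric $Y$, one has $\mathsf E\operatorname{tr}\exp(B+Y)\le\operatorname{tr}\exp(B+\ln\mathsf E\exp Y)$; see /14, Corollary 3.3/. Applying this $m$ times, we get
$$\mathsf E\operatorname{tr}\exp\Big(\frac m{12}\bar P-\frac16\sum_{i=1}^mP_i\Big)\le N .$$
Since $\langle P_ie,e\rangle=0$, Jensen's inequality gives
$$\mathsf EX(e,\xi)=\mathsf E\langle\bar Pe,e\rangle\le12\ln(N+1)/m\le12\Lambda/m .$$

Now fix $e$ and $s$. The density of $\xi+s$ relative to that of $\xi$, at a point $t$, is $\exp(\langle t,s\rangle-|s|^2/2)$. It is less than 3 outside a set which $\xi+s$ hits with probability at most
$$\mathsf P\{\langle\xi,s\rangle>1/2\}\le\exp(-\Lambda^2/32)\le1/\Gamma .$$
As $0\le X\le2$, the lemma follows.

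**4.** The next lemma shows that a known subspace of small dimension can be searched at little extra cost. We use the accelerated level scheme with rejected trials from /8/, with a different choice of centre.

**Lemma 2.** Let $V$ be a subspace of dimension at most $\nu$, $\nu\ge1$. Let $\ell\in R$, $\eta>0$, $0<\rho\le1$, and $Q=\nu\ln(5/\rho)$. With
$$O\big(1+\rho(\Gamma/\eta)^{1/2}+(\Gamma Q^2/\eta)^{1/3}\big)$$
evaluations, a deterministic procedure achieves one of the following:

1) it finds $x\in U$ with $f(x)\le\ell+\eta$;

2) it establishes that $f>\ell$ on $U$;

3) it finds a unit vector $e\perp V$ such that $\langle e,x\rangle\ge\rho$ for all $x\in U$ with $f(x)\le\ell$.

*Proof.* Choose a $\rho$-net of $V\cap U$ with at most $\exp Q$ points $v$. For a non-empty closed convex $G\subset U$, let $p_G(v)$ be the projection of $v$ onto $G$ and $d_G(v)=|v-p_G(v)|$. Put
$$\Phi(G)=-\ln\sum_v\exp\big(-Qd_G(v)^2/\rho^2\big),$$
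$$\pi_G(v)=\exp\big(\Phi(G)-Qd_G(v)^2/\rho^2\big),\qquad z(G)=\sum_v\pi_G(v)p_G(v)\in G .$$
Then $\Phi(U)\ge-Q$. If $\operatorname{dist}(G,V)\le\rho$, some $v$ has $d_G(v)\le2\rho$, so that $\Phi(G)\le4Q$.

Let $G'\subset G$ and $\Delta=\Phi(G')-\Phi(G)\ge0$. We have $|p_{G'}-p_G|^2\le d_{G'}^2-d_G^2$ and
$$\sum_v\pi_{G'}\exp\big(Q(d_{G'}^2-d_G^2)/\rho^2\big)=\exp\Delta .$$
By Jensen's inequality, $\sum\pi_{G'}|p_{G'}-p_G|^2\le\rho^2\Delta/Q$. Moreover $\pi_G\ge\exp(-\Delta)\pi_{G'}$, so that $\sum(\pi_{G'}-\pi_G)_+\le\Delta$. Since $U$ has diameter 4,
$$|z(G')-z(G)|\le\rho(\Delta/Q)^{1/2}+4\Delta. \tag{1.4}$$

Start with $G=U$, $x=0$, $j=0$, and make $T$ trials. In a trial, put $\theta=2/(j+2)$ and $y=(1-\theta)x+\theta z(G)$, and form
$$G'=\{u\in G\mid f(y)+\langle f'(y),u-y\rangle\le\ell\}.$$
This set contains every point of $U$ where $f\le\ell$. If it is empty, we have outcome 2). If $\operatorname{dist}(G',V)>\rho$, separation gives outcome 3). Otherwise we accept the trial when $\Delta\le10Q/T$; in that case $x$ is replaced by $x^+=(1-\theta)x+\theta z(G')$, and $j$ by $j+1$. Whether or not the trial is accepted, $G$ is replaced by $G'$.

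Suppose that all $T$ trials are completed. The numbers $\Delta$ sum to at most $5Q$, so at least $T/2$ trials are accepted. For an accepted trial, smoothness, convexity and the inclusion $z(G')\in G'$ give
$$f(x^+)-\ell\le(1-\theta)(f(x)-\ell)+\tfrac12\Gamma\theta^2|z(G')-z(G)|^2 .$$
Multiply by $(j+1)(j+2)$, sum, and use (1.4). At the end,
$$j(j+1)(f(x)-\ell)\le2\Gamma\,(10\rho^2+1600Q^2/T),\qquad j\ge T/2 .$$
For $T$ of the stated order this is outcome 1). The lemma is proved.

**5.** We shall need a point $y$ for which $D(x_*,y)$ is not too large. To find it we use the stochastic accelerated method /15/, adding a small multiple of $f$ itself to each auxiliary problem. The added term suppresses the noise.

Let $F\ge1$ be such that $T=\lambda^{1/2}/F$ is an integer, and let $m_0\ge1$ be an integer. Put $a_k=k/(2\lambda)$, $s_k=a_1+\dots+a_k$, and $x_0=v_0=0$. For $k=1,\dots,T$, using fresh $\xi_i$, put
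$$\hat y_k=\frac{s_{k-1}x_{k-1}+a_kv_{k-1}}{s_k},\qquad \hat g_k=\frac1{m_0}\sum_{i=1}^{m_0}g(\hat y_k,\xi_i),$$
$$v_k=\operatorname*{argmin}_{v\in U}\Big\{a_k\langle\hat g_k,v\rangle+\frac{a_k}{m_0}f(v)+\frac12|v-v_{k-1}|^2\Big\},\qquad x_k=\frac{s_{k-1}x_{k-1}+a_kv_k}{s_k}. \tag{1.5}$$
The result is $y=\hat y_k\in U$, where $k$ is drawn with probability $a_k/s_T$.

**Lemma 3.** $\mathsf ED(x_*,y)\le9F$.

*Proof.* Let $u=x_*/F$. Then $f(u)\le f(0)$ and $|u|^2\le2/F^2$. Let $l_k$ be the linearization of $\varphi$ at $\hat y_k$, and let $\zeta_k=\varphi'(\hat y_k)-\hat g_k$. Since $\lambda a_k^2\le s_k$,
$$s_k\varphi(x_k)\le s_{k-1}\varphi(x_{k-1})+a_kl_k(v_k)+\tfrac12|v_k-v_{k-1}|^2 .$$
The function minimized in (1.5) is 1-strongly convex. Comparing its values at $v_k$ and $u$, we obtain
$$s_k\varphi(x_k)+\tfrac12|u-v_k|^2\le s_{k-1}\varphi(x_{k-1})+\tfrac12|u-v_{k-1}|^2+a_kl_k(u)+a_kR_k, \tag{1.6}$$
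where
$$R_k=\langle\zeta_k,v_k-u\rangle-\frac{f(v_k)-f(u)}{m_0}\le\frac{f^*(m_0\zeta_k)+f(u)}{m_0}-\langle\zeta_k,u\rangle .$$

We use the Maurey–Pisier inequality /16, Theorem 2.2/. For a convex $\psi$, a continuously differentiable Lipschitz map $\Psi$, and independent standard Gaussian $\xi,\xi'$, it states that
$$\mathsf E\psi(\Psi(\xi)-\mathsf E\Psi)\le\mathsf E\psi\big(\tfrac\pi2\Psi'(\xi)\xi'\big).$$
Given the past, $m_0\zeta_k$ is a centred function of $(\xi_1,\dots,\xi_{m_0})$. By (1.1), its derivative has operator norm at most $m_0^{1/2}$. Hence (1.2) gives
$$\mathsf Ef^*(m_0\zeta_k)\le-f_*+\pi^2m_0/8,$$
and so $\mathsf ER_k\le3$.

Sum (1.6) over $k$, and use (1.3) and $s_T\ge1/(4F^2)$. For the linearization $l$ of $\varphi$ at $y$, we find
$$\mathsf El(u)\ge f_*-\tfrac12-4-3\ge f(0)-9 .$$
Finally, $l(x_*)=Fl(u)-(F-1)l(0)$, while $l(0)\le f(0)$ and $\varphi(x_*)\le f(0)$. Therefore
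$$D(x_*,y)=\varphi(x_*)-l(x_*)\le F\,(f(0)-l(u)).$$
The lemma is proved.

## 2. The randomized method.

**1.** We describe a method $\mathfrak R$ which aims at error $1/2$. Put $S=\lfloor\Gamma^{1/450}\rfloor$ and
$$\lambda=S^{58},\quad F=S^8,\quad m_0=S^7,\quad \gamma=S^{-10},\quad K=\lceil\Lambda^2\rceil S^{18},\quad m=\lceil\Lambda^2\rceil S^{10}. \tag{2.1}$$
The method keeps a record point $\bar x$, a probe point $y_k$ at which the curvature is examined, and an auxiliary vector $z_k$.

*Step 0. Initiation.* Find $y_1$ by the procedure of Sect. 1, Para. 5. Put $\bar x=0$, $z_1=0$.

*Step 1. Iteration $k$, for $k=1,\dots,K$.*

a) Draw $m$ samples at $(y_k,z_k)$. Let $V_k$ be the span of their vectors together with $y_1$ and $z_k$.

b) Apply Lemma 2 with
$$V=V_k+R\bar x,\qquad \ell=f(\bar x)-\frac1{2K},\qquad \eta=\frac1{4K},\qquad \rho=\frac\gamma K .$$
On outcome 1), replace $\bar x$ by the point found and repeat b). On outcome 2), stop. On outcome 3), denote the vector found by $e_k$ and continue.

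c) Put $d_k=e_k+z_k$ and $y_{k+1}=y_k+d_k/(\lambda\Lambda)$. Draw a fresh $\xi$ and a number $t$ uniform on $[0,1]$. Put
$$A_k=A(y_k,\xi+td_k/\Lambda),\qquad c_k=(I-A_k)d_k-e_k .$$
Let $z_{k+1}$ be the projection of $z_k-c_k/2$ onto the unit ball.

The result of the method is the final $\bar x$.

*Note.* As long as $\bar x$ is a poor solution, each $e_k$ has a positive component along $x_*$. By Lemma 1, moving the probe along $e_k$ changes $\varphi'$ by nearly $e_k/\Lambda$, and this lowers $D(x_*,y_k)$. Since $D\ge0$, this cannot continue for $K$ iterations. The vector $z_k$ compensates for the discrepancy; it is updated by online gradient descent /17/.

**2.** The efficiency of the method is described by the following theorem.

**Theorem 1.** Let $\Gamma\ge1$ and $M\ge0$ be given.

1) For all sufficiently large $\Gamma$ and every $f\in\mathcal F(\Gamma,M)$, the method $\mathfrak R$, interrupted after $C\,\Gamma^{0.498}\ln(2+M)$ evaluations, gives $f(\bar x)-f_*\le1/2$ with probability at least $1/2$.

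2) Let $\varepsilon,\alpha\in(0,1/2]$ and $s=\lceil\log_2\varepsilon^{-1}\rceil$. There is a randomized method which solves every problem of $\mathcal F(\Gamma,M)$ with error at most $\varepsilon$, with probability at least $1-\alpha$, using at most
$$C\,\Gamma^{0.498}\ln(2+M)\;s\ln(2s/\alpha) \tag{2.2}$$
evaluations of $f$ and $f'$.

*Proof.* Let $\tau$ be the number of iterations at which $e_k$ is produced while $f(\bar x)-f_*>1/2$. These iterations form an initial segment, and the event $\{k\le\tau\}$ is determined before part c) of iteration $k$.

While $f(\bar x)-f_*>1/2$, the point $\bar x+(x_*-\bar x)/K$ lies in $U$ and has $f\le\ell$. Outcome 2) is then impossible, so the uninterrupted method can fail only if $\tau=K$. Also, since $e_k\perp\bar x$, outcome 3) gives $\langle e_k,x_*\rangle\ge\gamma$. Put $w=(x_*-y_1)/4$, so that $|w|\le1$. Since $e_k\perp y_1$,
$$\langle e_k,w\rangle\ge\gamma/4,\qquad k\le\tau. \tag{2.3}$$
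We shall bound the sum
$$\Sigma=\sum_{k\le\tau}\langle(I-A_k)d_k,w\rangle=\sum_{k\le\tau}\langle e_k+c_k,w\rangle$$
from both sides.

*The lower bound.* Let $b_k=(I-A_k)z_k$, so that $c_k=b_k-A_ke_k$. Since $e_k\perp z_k$ and $0\preceq A_k\preceq I$,
$$\langle c_k,z_k\rangle\ge|b_k|^2+\langle b_k,e_k\rangle,\qquad \tfrac14|c_k|^2\le\tfrac12|b_k|^2+\tfrac12|A_ke_k|^2 .$$
Further,
$$|\langle b_k,e_k\rangle|\le\frac12\big(|b_k|^2+\Gamma^{-1}\big)+\frac{\langle b_k,e_k\rangle^2}{2(|b_k|^2+\Gamma^{-1})},$$
and the definition of $z_{k+1}$ gives
$$|z_{k+1}-w|^2\le|z_k-w|^2-\langle c_k,z_k-w\rangle+\tfrac14|c_k|^2 .$$
On combining these inequalities, the terms $|b_k|^2$ cancel:
$$\langle c_k,w\rangle\ge|z_{k+1}-w|^2-|z_k-w|^2-\tfrac12\big(X_k+\Gamma^{-1}\big). \tag{2.4}$$
Here $X_k=X(e_k,\xi+td_k/\Lambda)$ is the quantity of Lemma 1 at $(y_k,z_k)$. That lemma applies, because $|d_k|\le2$; for $k>\tau$ we take $e=0$ in it. Summing (2.3) and (2.4), we obtain
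$$\mathsf E\Sigma\ge\frac\gamma4\,\mathsf E\tau-1-\frac K2\Big(\frac{36\Lambda}m+\frac3\Gamma\Big). \tag{2.5}$$

*The upper bound.* By (1.1), the expectation of $(I-A_k)d_k$ over the $t$ and $\xi$ of part c) is $\Lambda(\varphi'(y_{k+1})-\varphi'(y_k))$. Hence, with $y'=y_{\tau+1}$,
$$\mathsf E\Sigma=\frac\Lambda4\,\mathsf E\langle\varphi'(y')-\varphi'(y_1),x_*-y_1\rangle=\frac\Lambda4\,\mathsf E\big[D(x_*,y_1)+D(y_1,y')-D(x_*,y')\big].$$
We have $D(x_*,y')\ge0$ and
$$D(y_1,y')\le\frac\lambda2\Big(\frac{2K}{\lambda\Lambda}\Big)^2\le1 .$$
By Lemma 3, therefore, $\mathsf E\Sigma\le\Lambda(9F+1)/4$.

By (2.1), $\gamma K\ge\Lambda^2F$ and $\gamma m\ge\Lambda^2$. Comparison with (2.5) now gives
$$\mathsf P\{\tau=K\}\le\mathsf E\tau/K\le C/\Lambda\le1/4. \tag{2.6}$$

*The errors of the elementary operations.* Compute $\hat g_k$, the minimizers in (1.5), and all products with $A$ to within $\epsilon=\Gamma^{-10}$, keeping $v_k$ in $U$. These errors enter in three places.

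In Lemma 3, the computed $v_k$ is within $2\epsilon$ of the exact one. Since $|\varphi'|=O(\lambda)$ on $U$, the left side of (1.6) changes by $O(\lambda\epsilon)$. The conclusion of the lemma then changes by $O(TF^3\lambda\epsilon)$.

In Lemma 1, $e$ is orthogonal to the computed vectors. Thus $\langle P_ie,e\rangle$ is at most $(1+\Gamma)\epsilon^2$ instead of zero, and the conclusion changes by $O(\Gamma\epsilon^2)$.

In (2.4), the term $|z_{k+1}-w|^2$ changes by $O(\epsilon)$.

Together these alter our two bounds on $\mathsf E\Sigma$ by less than 1, so (2.6) remains valid.

*The number of evaluations.* The Gaussian vectors affect the cost only through the logarithms of their norms. Outcome 1) lowers $f(\bar x)$ by at least $1/(4K)$, so Lemma 2 is called at most $5K$ times, with $\nu=O(m\lambda)$. In Lemma 3 we have $T=S^{21}$. Up to a factor $C\Lambda^C\ln(2+M)$, the expected costs are as follows.

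| Operation | Number of times | Cost of each | Total |
|---|---|---|---|
| $x(y,\xi)$ in Step 0 | $S^{28}$ | $S^{-29}\Gamma^{1/2}$ | $S^{-1}\Gamma^{1/2}$ |
| problem (1.5) | $S^{21}$ | $S^{-22}\Gamma^{1/2}$ | $S^{-1}\Gamma^{1/2}$ |
| $x(y,\xi)$ in Step 1 | $S^{28}$ | $S^{-29}\Gamma^{1/2}$ | $S^{-1}\Gamma^{1/2}$ |
| product with $A$ | $S^{86}$ | $S^{-58/3}\Gamma^{1/3}$ | $S^{200/3}\Gamma^{1/3}$ |
| Lemma 2 | $S^{18}$ | $S^{-19}\Gamma^{1/2}+S^{154/3}\Gamma^{1/3}$ | $S^{-1}\Gamma^{1/2}+S^{208/3}\Gamma^{1/3}$ |

Since $\Gamma^{1/6}\ge S^{75}$, every total is $O(\Gamma^{1/2-1/450})$. As $1/450>0.002$, the powers of $\Lambda$ are absorbed, and the expected cost is at most $C\,\Gamma^{0.498}\ln(2+M)$. Interrupting the method at four times this number adds at most $1/4$ to the probability of failure. This proves 1).

To prove 2), run $\mathfrak R$ independently $\lceil\log_2(s/\alpha)\rceil$ times and keep the best point $\bar x$. With probability at least $1-\alpha/s$, the function $2f(\bar x+x/\sqrt2)$ again belongs to $\mathcal F(\Gamma,M)$. Renew the process with this function, $s$ times in all. The theorem is proved.

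**3.** We return to condition (2).

**Corollary.** Let $f$ satisfy (2) with $2<p\le\infty$. Suppose that $f''$ is Lipschitz with constant $M_0$ in the Euclidean norm and that $f(0)-f_*\le\Delta$, all these constants being known. Then error $\varepsilon\Delta$ is attained with probability at least $1-\alpha$ in at most
$$C\,\kappa^{0.996\,p/(p-2)}\,\ln\big(2+M_0(N/\mu)^{3/2}\Delta^{1/2}\big)\;s\ln(2s/\alpha)$$
evaluations. The exponent of $\kappa$ is $0.996$ for $p=\infty$, and it is less than $p/(p+2)$ for $p>998$.

*Proof.* Averaging (2) over the vectors $h$ with coordinates $\pm1$ gives $\operatorname{tr}H\le LN^{2/p}$. Also,
$$(H^{-1})_{ii}=\max_h\{2h_i-\langle Hh,h\rangle\}\le1/\mu,$$
so that $\operatorname{tr}H^{-1}\le N/\mu$. Hence $\Delta^{-1}f\big((\Delta N/\mu)^{1/2}x\big)$ belongs to $\mathcal F(\Gamma,M)$ with
$$\Gamma=\kappa N^{1+2/p},\qquad M=M_0(N/\mu)^{3/2}\Delta^{1/2}.$$
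The inequality $N^2\le\Gamma$ gives $N^{1-2/p}\le\kappa$, and therefore $\Gamma\le\kappa^{2p/(p-2)}$. It remains to apply (2.2).

## 3. A lower bound for deterministic methods.

**1.** We construct a function which discloses its coordinates one at a time. Its directions of small curvature are the indicators of dyadic blocks of coordinates, and each is locked until its whole block has been disclosed. Smoothed maxima with offsets and the resisting oracle come from /1, 4/. The notation of this section is independent of Sects. 1 and 2.

Curvature bounds are understood here in the norm $\|\cdot\|_\infty$. We write $\mathbf 1$ for the vector of ones, and $\partial\Phi=\langle\Phi',\mathbf 1\rangle$. For a smooth convex $\Phi$ and $\tau\ge0$, put
$$T_\tau\Phi(y)=\min_{u\ge0}\{\tau u+u^2/2+\Phi(y-u\mathbf 1)\}.$$
This function is convex, with gradient $\Phi'(y-u\mathbf 1)$, where the minimizer $u$ is characterized by
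$$u=\big(\partial\Phi(y-u\mathbf 1)-\tau\big)_+ . \tag{3.1}$$
An upper curvature bound of $\Phi$ is inherited by $T_\tau\Phi$, as is seen by freezing $u$. A lower bound $1/\sigma$ becomes $1/(\sigma+1)$, because
$$\|y\|_\infty^2\le(\sigma+1)\big(u^2+\|y-u\mathbf 1\|_\infty^2/\sigma\big).$$

Let $n+1=2^d$, $\eta=1/(32(n+1))$ and $\delta=\eta/(16(n+1))$. Consider a dyadic block $J\subset\{0,\dots,n\}$ of size $b\ge2$, and number its coordinates from 1 to $b$. Put $\theta=1/(4b)$ and
$$s_{ij}(r)=(\tfrac12-j\theta)\,r_i-r_j-\eta\quad(1\le i<j\le b),\qquad \beta_J(r)=64\,(T_0\Psi)(s(r)),$$
where $\Psi(s)=\|s_+\|_{2d}^2/(2\theta)$. There are at most $4^d$ forms $s_{ij}$, so $\|s\|_{2d}\le2\|s\|_\infty$. The function $\frac12\|s_+\|_{2d}^2$ has curvature at most $2d-1$ in the norm $\|\cdot\|_{2d}$. Hence $\beta_J$ has curvature at most $Cdb$.

Let $t$ be the minimizer in $T_0\Psi$, and let $w=\Psi'(s-t\mathbf 1)\ge0$. By (3.1), $t=\sum w_{ij}\ge(\max s_{ij}-t)/\theta$. Thus
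$$t\ge\max s_{ij}/(1+\theta),\qquad w_{ij}=0\ \text{ if }\ s_{ij}\le t,\qquad \partial\beta_J\le-32t\le0. \tag{3.2}$$

Put $\tau_J=32\eta(2|J|-1)$. For a block of size 1, let $\Phi_J(r)=r^2/2$. For a block with halves $J'$ and $J''$, let
$$\Phi_J(r)=\psi_{J'}(r_{J'})+\psi_{J''}(r_{J''})+\beta_J(r).$$
In both cases $\psi_J=T_{\tau_J}\Phi_J$. Finally, with $J_0=\{0,\dots,n\}$ and $y\in R^n$, put
$$h(y)=\min_{u\ge0}\Phi_{J_0}\big((1,y)-u\mathbf 1\big).$$

**Lemma 4.** The function $h$ is convex, with curvature between $1/(4(d+1))$ and $Cd^2n$, and $\min h=h(\mathbf 1)=0$. If $k\ge0$ and $|y_j|<\delta$ for all $j>k$, then $\partial h/\partial y_j=y_j$ for all $j>k+1$.

*Proof.* The upper curvature bound is the sum of the bounds over all blocks. By induction, $\Phi_{J_0}$ has curvature at least $1/(d+1)$. The lower bound for $h$ follows, since $\|y\|_\infty\le2\|(0,y)-u\mathbf 1\|_\infty$. All the functions $\Phi_J$ are non-negative and vanish at zero, so $\min h=h(\mathbf 1)=0$.

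Let $a(r)=\max(0,\max_ir_i)$. We show by induction that
$$\partial\psi_J(r)\le\tau_J+a(r). \tag{3.3}$$
If $|J|\ge2$, then (3.3) for the halves gives
$$\partial\Phi_J(r)\le\tau_J-32\eta+2a(r)+\partial\beta_J(r). \tag{3.4}$$
Thus $\partial\Phi_J(r)\le\tau_J$ whenever $r\le0$, and this is also true for $|J|=1$. By (3.1), the minimizer in $\psi_J(r)$ therefore satisfies $u\le a(r)$. Since $\partial\psi_J\le\tau_J+u$, we obtain (3.3).

Now suppose that $|J|\ge2$ and the last coordinate of $r$ is less than $\delta$ in modulus. Then $t\ge a(r)/8-\eta$. Indeed, this is trivial if $a(r)<\delta$, and otherwise some form $s_{ib}$ is at least $a(r)/4-2\eta$. By (3.2) and (3.4),
$$\partial\Phi_J(r)\le\tau_J-2a(r).$$
The minimizer in $\psi_J(r)$ is therefore $u=0$. The same holds for $|J|=1$, since $\delta\le\tau_J$. It also holds in the definition of $h$, where $a\ge1$ and $\tau_{J_0}<2$.

Let $y$ be as in the lemma and $j>k+1$. We have just shown that $u=0$ in every block containing $j$. It remains to check that, in each such block, the forms involving $y_j$ have weight $w=0$.

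A form with both indices greater than $k$ is negative, so its weight is zero. Consider a form $s_{ij}>0$ with $i\le k$, the indices now being global. Then $r_i>\eta$ and $s_{ij}\le r_i/2$. The index $k+1$ lies in the same block, and
$$s_{i,k+1}-s_{ij}\ge\theta r_i-2\delta\ge\theta r_i/2\ge\theta s_{ij}.$$
By (3.2), $t\ge s_{ij}$, and so $w_{ij}=0$. The lemma is proved.

**2.** We can now compare Theorem 1 with the possibilities of deterministic methods.

**Theorem 2.** For every sufficiently large $\Gamma$ there is an $N$ such that any deterministic method which guarantees error at most $1/\Gamma$ on $\mathcal F(\Gamma,\Gamma^C)$ in $R^N$ makes, in the worst case, at least $c\,\Gamma^{1/2}\ln^{-3/2}\Gamma$ evaluations of $f$ and $f'$.

*Proof.* Let $\tilde h$ be the convolution of $h$ with a product of copies of a fixed smooth even density, scaled to $[-\delta/2,\delta/2]$. It has the same curvature bounds as $h$, and the Lipschitz constant of its Hessian is polynomial in $n$. Also,
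$$h\le\tilde h\le h+Cd^2n\delta^2 .$$
If $y_j=0$ for all $j>k$, then Lemma 4 gives $\partial\tilde h/\partial y_j=0$ for all $j>k+1$.

Let $N=2n$. For orthonormal vectors $q_1,\dots,q_n$, put
$$f(x)=\tilde h(y)+\tfrac12\big(|x|^2-|y|^2\big),\qquad y_j=\langle q_j,x\rangle .$$
As in the Corollary, $\operatorname{tr}f''\le Cd^2n$ and $\operatorname{tr}(f'')^{-1}\le Cdn$. Moreover $f(0)-f_*\le Cd^2n$.

Take a deterministic method making $n-1$ evaluations, and regard its result as an $n$-th query. When the query $x_k$ is made, choose a unit vector $q_k$ orthogonal to $q_1,\dots,q_{k-1}$ and to $x_1,\dots,x_k$. Then $y_j=0$ at $x_k$ for all $j\ge k$. Hence $f(x_k)$ and $f'(x_k)$ depend only on $q_1,\dots,q_k$, and all the answers agree with the final function.

The result has $y_n=0$, so $f(x_n)\ge1/(8(d+1))$. On the other hand, $f_*\le Cd^2n\delta^2$. For large $n$, the error is therefore at least $1/(16(d+1))$.

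Choose the largest $n=2^d-1$ for which the product $Cn^2d^3$ of the two trace bounds is at most $\Gamma$. Rescale $f$ to satisfy (3). The new Lipschitz constant of the Hessian is at most $\Gamma^C$, and the error is at least $c/(d^3n)>1/\Gamma$. Since $n\ge c\,\Gamma^{1/2}\ln^{-3/2}\Gamma$, the theorem is proved.

**3.** The method of /2/ reaches error $1/\Gamma$ on $\mathcal F(\Gamma,\Gamma^C)$ in $O(\Gamma^{1/2}\ln\Gamma)$ evaluations. By Theorem 2 it is unimprovable among deterministic methods, uniformly in $N$ and up to logarithms. By Theorem 1, a randomized method reaches the same error, with probability at least $1/2$, in $O(\Gamma^{0.498}\ln^3\Gamma)$ evaluations.

We have not determined the best randomized exponent; for quadratic functions, the argument of Sect. 1, Para. 2 gives $1/3$. Nor do we know whether the factor $\ln(2+M)$, and with it the assumption of a Lipschitz Hessian, can be removed.
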